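\documentclass[12pt]{article}
\usepackage[utf8]{inputenc}
\usepackage[authoryear]{natbib}
\usepackage[margin=1in]{geometry}
\usepackage{amsmath,amssymb,amsthm,booktabs}
\usepackage{enumitem}

\newtheorem{theorem}{Theorem}
\newtheorem{proposition}{Proposition}
\newtheorem{lemma}{Lemma}
\newtheorem{assumption}{Assumption}
\newtheorem{definition}{Definition}
\newcommand{\E}{\mathbb{E}}
\newcommand{\G}{\mathcal{G}}
\newcommand{\A}{\mathcal{A}}
\DeclareMathOperator{\Var}{Var}

\title{The Limits of the Synthetic Business Cycle Approach: Efficiency Bounds for Detrending in Gaussian Unit-Root Panels}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
This paper asks how much efficiency a counterfactual estimator must give up if it forecasts the treated unit's trend from that unit's own history and takes the remainder from donors, as the synthetic business cycle estimator of Shi, Xi and Xie (2025) does. We study Gaussian unit-root panels with a fixed donor pool, a fixed horizon $h$ and a growing pre-treatment period, in which the treated unit is a combination of donors plus an independent gap. If the gap may be white noise or a random walk, the worst-case ratio of their estimator's risk to the oracle risk is infinite with at least two donors and two lags. Even with ideal use of the donors, its Hamilton trend has a worst-case ratio of exactly 42 at $h=4$ with two lags. The smallest ratio attainable with any own-history trend, including nonlinear and data-driven ones, is $1+1/(1+2\sqrt h)$, and exponential smoothing attains it. If the stationary gap may be serially correlated, every such estimator is more than 49\% worse than synthetic control with the true weights in some cointegrated panel, or than the oracle in some panel with a random-walk gap. The constant behind this last bound is exact for $h=1$.
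\end{abstract}

\newpage

\section{Introduction}

A researcher who evaluates an event such as German reunification rarely knows whether the treated economy shares its stochastic trend with the donors. If it does, matching in levels works well. If it does not, the match is spurious.

The synthetic business cycle (SBC) estimator of \citet{sxx} is designed for this uncertainty. It forecasts the treated unit's trend from its own past with the \citet{hamilton2018} filter, and it imputes the cycle from the donors' cycles. Its authors give conditions for asymptotic unbiasedness that are not tied to one filter. They also argue informally that little efficiency is lost when trends are shared, and that filtering one series at a time is enough.

This paper determines how efficient the strategy can be made. We call an estimator \emph{divide-and-conquer} if it is asymptotically the sum of a trend and a donor term. The trend may be any function of the treated unit's history, chosen with full knowledge of that unit's law. The donor term may be any function of the donors' paths, chosen with full knowledge of the joint law. Our panels are Gaussian and integrated of order one, the treated unit is a combination of donors plus an independent gap, and only the pre-treatment length diverges. There are three findings.

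First, the Hamilton filter can be very inefficient. Let the gap be white noise or a random walk. With at least two donors and two lags, the risk of SBC is an unbounded multiple of the oracle risk. If the donor term is replaced by the best possible one, the worst-case multiple is an explicit integer. It is 42 at the settings of the empirical applications in \citet{sxx}.

Second, we find the exact minimax loss of the whole class, for any family of gaps in our model that includes the random walk. Whenever this loss is finite, a linear filter \emph{chosen before seeing the data} attains it. Fitting the filter to the treated series therefore has no worst-case value. For white-noise and random-walk gaps the minimax loss is $1+1/(1+2\sqrt h)$ at horizon $h$. A better filter can thus reduce 42 to $6/5$, and no further.

Third, robustness has a cost that does not vanish at any horizon once the stationary gap may be serially correlated. Compare an estimator with true-weight synthetic control under cointegration, and with the oracle under a random-walk gap. One of the two worst-case ratios is at least $\kappa_*\approx1.493$. This constant is exact for $h=1$. For $h>1$ we show only that the best constant lies between $\kappa_*$ and $9/4$.

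The lower bounds come from one observation. Suppose the treated series contains a random walk and a noise component. In one panel the donors share the random walk, and in another they share the noise. The treated unit's history has the same law in both, so the same trend forecast must serve both. The Efron--Stein inequality then shows that the two risks add up to at least the error of forecasting the sum of the components with no donors at all. The obstruction is specific to the class: an estimator that tunes the filter on the \emph{gap} brings both ratios of the previous paragraph arbitrarily close to one.

\paragraph{Literature review.}
\citet{mm2021,mm2022} and \citet{harvey} study the role of cointegration in counterfactual analysis. \citet{abadie} notes that differencing can inflate noise. Apart from \citet{sxx}, the closest work is \citet{liuxu}. They describe the trade-off between spurious matching and over-filtering, propose a cross-validated compromise, and support it with an upper bound on the prediction error and with simulations. To our knowledge, no earlier work gives a lower bound over all own-history filters or the exact worst case of the Hamilton filter.

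For linear rules, the duality between minimax filters and least favorable spectra is classical \citep{hosoya,kassam}, and \citet{eldar} study a ratio criterion. Our contribution is to show that such a linear problem governs every divide-and-conquer estimator. The optimality of exponential smoothing for a random walk plus noise is due to \citet{muth}, and \citet{cox} examines its robustness. The constant $\kappa_*$ comes from the logarithmic integral constraint familiar from feedback design \citep{bode}. Our analysis of the Hamilton coefficients uses the link between Toeplitz minors and Schur polynomials \citep{bump}. \citet{ostrovskii} use hook Schur polynomials in a related extremal problem for stable recurrences. The unbounded example rests on the known fact that univariate forecasting does not commute with aggregation \citep{lutkepohl}.

\paragraph{Organization.}
Section \ref{sec:setup} defines the class of estimators and computes the loss of the Hamilton filter. Section \ref{sec:limits} gives the lower bounds and the estimators that attain them. Section \ref{sec:conclusion} concludes. All proofs are in Appendix \ref{sec:proofs}.

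\section{Divide-and-Conquer Estimators}\label{sec:setup}

\subsection{Setup and Procedure}

Let $Y_t$ be the untreated potential outcome of the treated unit, and let $X_t\in\mathbb R^N$ collect the donors. We observe $Y_1,\dots,Y_T$ and $X_1,\dots,X_{T+h}$ and wish to impute $Y_{T+h}$. The integers $N,h\ge1$ are fixed and $T\to\infty$.

All series and innovations are zero for $t\le0$. Filters in the lag operator $L$ are then finite sums, and they compose as formal power series. For $f(z)=\sum_{l\ge0}f_lz^l$, write $\|f\|^2=\sum_{l\ge0}|f_l|^2$ and $\|f\|_n^2=\sum_{l<n}|f_l|^2$. A \emph{type} is a real power series $\psi$ with $\psi_0=1$ and $\sum_{l\ge1} l|\psi_l-\psi_{l-1}|<\infty$.

\begin{assumption}\label{a:panel}
$(\Delta Y_t,\Delta X_t')'=\Psi(L)e_t$, where $e_1,e_2,\dots$ are independent standard normal vectors and $\sum_l l\|\Psi_l\|<\infty$. Every row of $\Psi(1)$ is nonzero, and no nontrivial linear combination of the donors is identically zero.
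\end{assumption}

\begin{assumption}\label{a:gap}
$Y_t=w'X_t+u_t$ with $u_t=\sigma\psi(L)\eta_t$, where $w\in\mathbb R^N$, $\sigma>0$, $\psi$ is a type, and $\eta_1,\eta_2,\dots$ are independent standard normal variables, independent of the donors.
\end{assumption}

A \emph{panel} is a law $P$ satisfying both assumptions. It determines $w$, $\sigma$ and $\psi$. We call $u_t$ the gap. White noise has type $1$ and a random walk has type $1/(1-z)$. A type is \emph{stationary} if $\|\psi\|<\infty$, in which case the treated unit is cointegrated with the donors.

The risk of a sequence of estimators $\hat Y=(\hat Y_{T+h})_T$ is
\[
R_P(\hat Y)=\lim_{M\to\infty}\limsup_{T\to\infty}\E\min\{(\hat Y_{T+h}-Y_{T+h})^2,M\}.
\]
Truncation makes the risk insensitive to $o_p(1)$ terms. A lower bound on $R_P$ also bounds the upper limit of the ordinary mean squared error from below.

Two benchmarks are natural. An oracle that knows $P$ has risk $\sigma^2\|\psi\|_h^2$. Synthetic control with the true weights, $w'X_{T+h}$, has risk $\sigma^2\|\psi\|^2$. For a nonempty family $\G$ of types and a benchmark $b:\G\to(0,\infty)$, define the \emph{loss}
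\[
\Lambda(\hat Y;\G,b)=\sup_{P:\ \psi\in\G}\frac{R_P(\hat Y)}{\sigma^2b(\psi)}.
\]
Three cases recur:
\[
\Lambda_{\rm wn}=\sup_{P:\ \psi=1}\frac{R_P}{\sigma^2},\qquad
\Lambda_{\rm rw}=\sup_{P:\ \psi=1/(1-z)}\frac{R_P}{\sigma^2h},\qquad
\Lambda_{\rm co}=\sup_{P:\ \|\psi\|<\infty}\frac{R_P}{\sigma^2\|\psi\|^2}.
\]
The first two use the oracle benchmark and the third uses synthetic control. The benchmarks agree for white noise, so $\Lambda_{\rm wn}\le\Lambda_{\rm co}$.

\begin{definition}\label{d:dc}
An estimator is \emph{divide-and-conquer} if, for each panel $P$ under consideration,
\begin{equation}\label{eq:dc}
\hat Y_{T+h}=\tau_T(Y_1,\dots,Y_T)+\chi_T(X_1,\dots,X_{T+h})+o_p(1)
\end{equation}
for measurable functions $\tau_T$ and $\chi_T$. The function $\chi_T$ may depend on $P$ in any way. The function $\tau_T$ may depend on $P$ only through the law of $(Y_t)_{t\ge1}$.
\end{definition}

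The trend $\tau_T$ may come from any univariate forecasting method, with any lag selection or unit-root pretest. Donor weights may be estimated from the whole panel. If they converge to constants and multiply stochastically bounded cycles, their estimation error falls into the remainder.

The SBC estimator regresses each series at date $t+h$ on a constant and its values at dates $t,\dots,t-p+1$. The fitted value is the trend and the residual is the cycle. It then adds to the treated unit's trend a least squares combination of the donors' cycles. To describe its limit, let $g_t$ be the stationary version of $\Delta Y_t$. Let $\beta_1,\dots,\beta_{p-1}$ be the coefficients in the projection of $g_{t+1}+\dots+g_{t+h}$ on $g_t,\dots,g_{t-p+2}$. The population Hamilton cycle is $A^Y(L)Y_t$, where
\begin{equation}\label{eq:ham}
A^Y(z)=1-z^h-z^h(1-z)\sum_{j=1}^{p-1}\beta_jz^{j-1}.
\end{equation}
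Define $A^{X_i}$ in the same way for each donor.

\begin{lemma}\label{l:sbc}
Under Assumption \ref{a:panel}, the fitted Hamilton trend at $T+h$ is $Y_{T+h}-A^Y(L)Y_{T+h}+o_p(1)$. If the donors' population cycles have a nonsingular limiting covariance matrix, SBC satisfies \eqref{eq:dc} with this trend and $\chi_T=\sum_iv_iA^{X_i}(L)X_{i,T+h}$ for constants $v_i$.
\end{lemma}

The nonsingularity condition holds when the donors are mutually independent. This is the case in the panels that prove the lower bounds of Theorems \ref{t:ham}--\ref{t:stat}.

\subsection{The Efficiency Loss of the Hamilton Filter}

Put
\[
H(h,p)=1+\sum_{j=1}^p\binom{h+p-1}{p-j}^2\binom{h+j-2}{j-1}^2 .
\]

\begin{theorem}\label{t:ham}
Let $h,p\ge1$.
\begin{enumerate}[label=(\roman*)]
\item Every estimator of the form \eqref{eq:dc} with the Hamilton trend has $\Lambda_{\rm wn}\ge H(h,p)$. If $\chi_T$ is chosen optimally for each panel, then $\Lambda_{\rm rw}\le\Lambda_{\rm wn}=H(h,p)$.
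\item If $N\ge2$ and $p\ge2$, SBC has $\Lambda_{\rm wn}=\infty$. This remains true if its weights on the donors' cycles are replaced by any constants depending on $P$.
\end{enumerate}
\end{theorem}

The two parts have different causes. In part (i), persistent growth in a shared trend leads the filter to extrapolate. It also extrapolates the treated unit's own noise, which no donor can offset. The effect is sizeable well before the worst case. Take $h=4$, $p=2$, one donor whose growth is autoregressive with coefficient $\phi$, and a white-noise gap. As $\sigma\to0$, the risk ratio with the best donor term tends to $1+(1+\beta)^2+\beta^2$, where $\beta=\phi+\dots+\phi^4$. This is about 5.6 for $\phi=0.5$ and 17.9 for $\phi=0.8$.

In part (ii), different units receive different filters. The cycle of an average of donors is then not a combination of their cycles. Both parts concern variance, so neither contradicts asymptotic unbiasedness.

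\section{The Limits of Detrending}\label{sec:limits}

\subsection{Procedure}

Let $\A_h$ be the set of real power series $A(z)=1-z^h\alpha(z)$. Each $A\in\A_h$ defines a \emph{fixed-filter estimator}.
\begin{itemize}[label={},leftmargin=*,align=left]
\item[\textbf{Step 1.}] Apply the same filter to every unit: $c^Y_t=A(L)Y_t$ and $c^X_t=A(L)X_t$.
\item[\textbf{Step 2.}] Regress $c^Y_t$ on $c^X_t$ over $t\le T$ to obtain $\hat w$.
\item[\textbf{Step 3.}] Report $\hat Y_{T+h}=\alpha(L)Y_T+\hat w'c^X_{T+h}$.
\end{itemize}
The leading example is exponential smoothing,
\[
A_\theta(z)=1-z^h\frac{1-\theta}{1-\theta z},\qquad 0\le\theta<1 .
\]
The case $\theta=0$ is differencing at lag $h$.

\begin{lemma}\label{l:fixed}
If $A\in\A_h$ and $\|A/(1-z)\|<\infty$, the fixed-filter estimator is divide-and-conquer and has risk $\sigma^2\|A\psi\|^2$ in every panel. If independence between the gap and the donors is dropped from Assumption \ref{a:gap}, its risk is at most this value.
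\end{lemma}

\subsection{Theoretical Results}

Define
\[
K(\G,b)=\inf_{A\in\A_h}\ \sup_{\psi\in\G}\frac{\|A\psi\|^2}{b(\psi)}.
\]
The main theorem says that this deterministic problem gives the minimax loss of the whole class.

\begin{theorem}\label{t:main}
Let $\G$ be any nonempty family of types and $b$ any benchmark.
\begin{enumerate}[label=(\roman*)]
\item Every divide-and-conquer estimator has $\Lambda(\hat Y;\G,b)\ge K(\G,b)$. This holds already over panels with mutually independent donors and $w=(1,0,\dots,0)'$.
\item If $\G$ contains the random walk and $K(\G,b)<\infty$, some fixed-filter estimator is divide-and-conquer and has loss exactly $K(\G,b)$.
\end{enumerate}
\end{theorem}

The bound is not caused by ignorance of the weights, and restricting them to the simplex does not lower it. We now evaluate it, starting with the two basic types.

\begin{theorem}\label{t:two}
Let $0<\theta<1$. A divide-and-conquer estimator with $\Lambda_{\rm wn}\le2/(1+\theta)$ has
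\[
\Lambda_{\rm rw}\ge1+\frac{\theta^2}{h(1-\theta^2)}.
\]
The fixed filter $A_\theta$ gives equality in both. Consequently, over divide-and-conquer estimators,
\[
\min\ \max\{\Lambda_{\rm wn},\Lambda_{\rm rw}\}=1+\frac1{1+2\sqrt h},
\]
and the minimum is attained at $\theta=\sqrt h/(1+\sqrt h)$.
\end{theorem}

Table \ref{tab} compares Theorems \ref{t:ham} and \ref{t:two}. Its columns are the simulation setting of \citet{sxx}, their empirical setting, and the quarterly setting of \citet{hamilton2018}.

\begin{table}[ht]
\centering
\begin{tabular}{lccc}
\toprule
$(h,p)$ & $(2,2)$ & $(4,2)$ & $(8,4)$\\
\midrule
SBC with $N\ge2$ & $\infty$ & $\infty$ & $\infty$\\
Hamilton trend, best donor term & 14 & 42 & 392{,}042\\
Differencing at lag $h$ & 2 & 2 & 2\\
Best divide-and-conquer estimator & 1.26 & 1.20 & 1.15\\
\bottomrule
\end{tabular}
\caption{Worst-case ratio to the oracle risk, $\max\{\Lambda_{\rm wn},\Lambda_{\rm rw}\}$. The last row is rounded.}
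\label{tab}
\end{table}

Cointegration does not require the gap to be white noise. To treat all stationary types, define for $0<\omega\le\pi$
\[
\kappa(\omega)=\exp\Big(\frac1\pi\int_0^\omega x\cot\frac x2\,dx\Big),\qquad
\rho(\omega)=\frac{\omega+\sin\omega}{2\pi(1-\cos\omega)}.
\]
The function $\rho$ decreases from $\infty$ to $1/4$. It equals one at $\omega_*\approx0.6368$, and we set $\kappa_*=\kappa(\omega_*)\approx1.493$.

\begin{theorem}\label{t:stat}
\leavevmode
\begin{enumerate}[label=(\roman*)]
\item For every $h\ge1$ and $\omega\in(0,\pi]$, every divide-and-conquer estimator satisfies
\[
\max\{\Lambda_{\rm co},\ \Lambda_{\rm rw}/\rho(\omega)\}\ge\kappa(\omega).
\]
In particular $\max\{\Lambda_{\rm co},\Lambda_{\rm rw}\}\ge\kappa_*$. Moreover, $\Lambda_{\rm rw}\le1$ forces $\Lambda_{\rm co}\ge4$, and $\Lambda_{\rm co}\le1$ forces $\Lambda_{\rm rw}=\infty$.
\item For $h=1$ and each $\omega$, a fixed-filter estimator attains the displayed bound.
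\item For every $h$, the filter $A_\theta$ with $\theta=2h/(2h+1)$ has $\max\{\Lambda_{\rm co},\Lambda_{\rm rw}\}\le9/4$.
\end{enumerate}
\end{theorem}

\subsection{Discussion of Filters}

Theorem \ref{t:stat} uses the lenient benchmark under cointegration. Against the oracle, which also exploits the gap's serial correlation, no filter gives any guarantee.

\begin{proposition}\label{p:ar2}
If $\G$ contains all stationary AR(2) types and $b(\psi)=\|\psi\|_h^2$, every divide-and-conquer estimator has infinite loss.
\end{proposition}

The bounds in Theorems \ref{t:two} and \ref{t:stat} disappear once the filter may respond to the relation between the treated unit and the donors. The following device is in the spirit of the cross-validation in \citet{liuxu}. Fix $0<\theta<1$ and compute the fixed-filter estimators $\hat Y^\theta$ and $\hat Y^0$ from $A_\theta$ and $A_0$. Let $\hat\varepsilon^\theta_t$ and $\hat\varepsilon^0_t$ be their Step 2 residuals, and let $\hat a\in[0,1]$ minimize $\sum_{t\le T}\{a\hat\varepsilon_t^\theta+(1-a)\hat\varepsilon_t^0\}^2$.

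\begin{proposition}\label{p:escape}
The estimator $\hat a\hat Y^\theta+(1-\hat a)\hat Y^0$ has $\Lambda_{\rm rw}=1$ and
\[
\Lambda_{\rm co}\le\Big(\frac{2\{\theta+h(1-\theta)\}}{1+\theta}\Big)^2 .
\]
The right-hand side tends to one as $\theta\to1$.
\end{proposition}

The appropriate filter is thus determined by the gap, and the treated series alone does not reveal which of its components form the gap.

\section{Conclusion}\label{sec:conclusion}

In Gaussian unit-root panels with an independent gap, we have found how far the synthetic business cycle approach can be improved by changing its filter or its use of donors. For white-noise and random-walk gaps, common exponential smoothing is minimax, and the Hamilton filter can be far from it. Any further gain in the worst case requires choosing the filter from the joint behavior of the treated unit and the donors.

Our results are limits for fixed $N$ and $h$, taken one panel at a time, and they do not measure finite-sample estimation error. The exact constant in Theorem \ref{t:stat} for $h>1$ remains open.

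\begin{thebibliography}{99}

\bibitem[Abadie(2021)]{abadie}
Abadie, A. (2021). Using synthetic controls: Feasibility, data requirements, and methodological aspects. \emph{Journal of Economic Literature} 59, 391--425.

\bibitem[Bode(1945)]{bode}
Bode, H. W. (1945). \emph{Network Analysis and Feedback Amplifier Design}. Van Nostrand.

\bibitem[Boucheron et~al.(2013)]{blm}
Boucheron, S., G. Lugosi, and P. Massart (2013). \emph{Concentration Inequalities}. Oxford University Press.

\bibitem[Bump and Diaconis(2002)]{bump}
Bump, D. and P. Diaconis (2002). Toeplitz minors. \emph{Journal of Combinatorial Theory, Series A} 97, 252--271.

\bibitem[Cox(1961)]{cox}
Cox, D. R. (1961). Prediction by exponentially weighted moving averages and related methods. \emph{Journal of the Royal Statistical Society, Series B} 23, 414--422.

\bibitem[Duren(1970)]{duren}
Duren, P. L. (1970). \emph{Theory of $H^p$ Spaces}. Academic Press.

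\bibitem[Efron and Stein(1981)]{efron}
Efron, B. and C. Stein (1981). The jackknife estimate of variance. \emph{Annals of Statistics} 9, 586--596.

\bibitem[Eldar and Merhav(2005)]{eldar}
Eldar, Y. C. and N. Merhav (2005). Minimax MSE-ratio estimation with signal covariance uncertainties. \emph{IEEE Transactions on Signal Processing} 53, 1335--1347.

\bibitem[Hamilton(1994)]{hamilton1994}
Hamilton, J. D. (1994). \emph{Time Series Analysis}. Princeton University Press.

\bibitem[Hamilton(2018)]{hamilton2018}
Hamilton, J. D. (2018). Why you should never use the Hodrick--Prescott filter. \emph{Review of Economics and Statistics} 100, 831--843.

\bibitem[Harvey and Thiele(2021)]{harvey}
Harvey, A. and S. Thiele (2021). Cointegration and control: Assessing the impact of events using time series data. \emph{Journal of Applied Econometrics} 36, 71--85.

\bibitem[Hosoya(1978)]{hosoya}
Hosoya, Y. (1978). Robust linear extrapolations of second-order stationary processes. \emph{Annals of Probability} 6, 574--584.

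\bibitem[Kassam and Poor(1985)]{kassam}
Kassam, S. A. and H. V. Poor (1985). Robust techniques for signal processing: A survey. \emph{Proceedings of the IEEE} 73, 433--481.

\bibitem[Liu and Xu(2026)]{liuxu}
Liu, Z. and Y. Xu (2026). The harmonic synthetic control method. arXiv:2605.20359.

\bibitem[L\"utkepohl(1984)]{lutkepohl}
L\"utkepohl, H. (1984). Linear transformations of vector ARMA processes. \emph{Journal of Econometrics} 26, 283--293.

\bibitem[Macdonald(1995)]{macdonald}
Macdonald, I. G. (1995). \emph{Symmetric Functions and Hall Polynomials} (2nd ed.). Oxford University Press.

\bibitem[Masini and Medeiros(2021)]{mm2021}
Masini, R. and M. C. Medeiros (2021). Counterfactual analysis with artificial controls: Inference, high dimensions, and nonstationarity. \emph{Journal of the American Statistical Association} 116, 1773--1788.

\bibitem[Masini and Medeiros(2022)]{mm2022}
Masini, R. and M. C. Medeiros (2022). Counterfactual analysis and inference with nonstationary data. \emph{Journal of Business \& Economic Statistics} 40, 227--239.

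\bibitem[Muth(1960)]{muth}
Muth, J. F. (1960). Optimal properties of exponentially weighted forecasts. \emph{Journal of the American Statistical Association} 55, 299--306.

\bibitem[Ostrovskii and Shcherbakov(2025)]{ostrovskii}
Ostrovskii, D. M. and P. S. Shcherbakov (2025). Amplitude maximization in stable systems, Schur positivity, and some conjectures on polynomial interpolation. arXiv:2508.13554.

\bibitem[Shi et~al.(2025)]{sxx}
Shi, Z., J. Xi, and H. Xie (2025). A synthetic business cycle approach to counterfactual analysis with nonstationary macroeconomic data. arXiv:2505.22388.

\end{thebibliography}

\newpage
\appendix
\numberwithin{equation}{section}
\numberwithin{lemma}{section}

\section{Proofs for Theoretical Results}\label{sec:proofs}

\begin{proof}[Proof of Lemma \ref{l:sbc}]
The Hamilton regression is equivalent to a regression of $Y_{t+h}-Y_t$ on
\[
x_t=(1,\ T^{-1/2}Y_t,\ \Delta Y_t,\dots,\Delta Y_{t-p+2})'.
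\]
At the coefficient vector $(0,0,\beta')'$ its error is $c_{t+h}=A^Y(L)Y_{t+h}$. The differences $\Delta Y_t-g_t$ have summable $L^2$ norms, so the zero initial values do not affect the standard unit-root limits \citep[Chapters 17--18]{hamilton1994}. By those limits, $T^{-1}\sum x_tx_t'$ converges in distribution to an almost surely nonsingular matrix, and $T^{-3/2}\sum Y_tc_{t+h}=o_p(1)$. The other entries of $T^{-1}\sum x_tc_{t+h}$ are $o_p(1)$ by the ergodic theorem and the definition of $\beta$.

The coefficient error is therefore $o_p(1)$. Since $x_T=O_p(1)$, the estimated and population cycles differ by $o_p(1)$ at $T+h$, and also in sample mean square. The same holds for each donor. The sample second moments of the estimated cycles converge to their population limits, so the weights converge under the nonsingularity condition.
\end{proof}

The proof of Theorem \ref{t:ham} uses four facts about Schur polynomials \citep[Chapter I, Sections 3 and 5]{macdonald}. In $m$ variables,
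\[
s_\lambda(x)=\det(x_i^{\lambda_l+m-l})\big/\det(x_i^{m-l}),
\]
with $s_\lambda=0$ if $\lambda$ has more than $m$ parts. Its monomial coefficients are nonnegative. The branching rule states that $s_\lambda(x,1)=\sum_\nu s_\nu(x)$, summed over partitions with $\lambda_1\ge\nu_1\ge\lambda_2\ge\nu_2\ge\cdots$. Finally, writing $\mathbf 1_p$ for $p$ ones, the hook-content formula gives
\[
\bar\alpha_j:=s_{(h,1^{j-1})}(\mathbf 1_p)=\binom{h+p-1}{p-j}\binom{h+j-2}{j-1},\qquad 1\le j\le p.
\]
Put $\bar\beta_0=1$, $\bar\beta_p=0$, and $\bar\beta_j=\sum_{k=1}^hs_{(k,1^{j-1})}(\mathbf 1_{p-1})$ for $1\le j<p$. The branching rule yields
\begin{equation}\label{eq:branch}
\bar\alpha_j=\bar\beta_j+\bar\beta_{j-1}.
\end{equation}

\begin{lemma}\label{l:schur}
Let $p\ge2$, and let $g_t$ be a real stationary process whose spectral measure $\mu$ has infinite support. The projection coefficients in \eqref{eq:ham} satisfy $|\beta_j|\le\bar\beta_j$. If $\mu$ is uniform on the arc $\{e^{i\omega}:|\omega|\le\delta\}$, then $\beta_j\to(-1)^{j-1}\bar\beta_j$ as $\delta\to0$.
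\end{lemma}

\begin{proof}
Let $m=p-1$. Projecting $g_{t+k}$ on $g_t,\dots,g_{t-m+1}$ is the same as projecting $x^{m-1+k}$ on $x^{m-1},\dots,1$ in $L^2(\mu)$. Let $D=\det(x_i^{m-l})_{i,l\le m}$, and let $D_{k,j}$ be this determinant with column $j$ replaced by $(x_i^{m-1+k})_i$.

Apply Cramer's rule to the normal equations, and then Andr\'eief's identity
\[
\det\Big(\int f_a\overline{\tilde f_b}\,d\mu\Big)_{a,b}=\frac1{m!}\int\det(f_a(x_i))\,\overline{\det(\tilde f_b(x_i))}\,d\mu^{\otimes m}.
\]
The coefficient of $x^{m-j}$ equals $\int D_{k,j}\overline D\,d\mu^{\otimes m}\big/\int|D|^2d\mu^{\otimes m}$. The denominator is positive because $\mu$ has infinite support. Moving column $j$ to the front gives $D_{k,j}=(-1)^{j-1}s_{(k,1^{j-1})}D$. Hence
\[
\beta_j=(-1)^{j-1}\sum_{k=1}^h\int s_{(k,1^{j-1})}\,dQ,
\]
where $Q$ is the probability measure proportional to $|D|^2\mu^{\otimes m}$. Nonnegativity of the monomial coefficients gives $|s_\lambda(x)|\le s_\lambda(\mathbf 1_m)$ when all $|x_i|=1$, which proves the bound. For the arc measure, the support of $Q$ shrinks to $\mathbf 1_m$, which proves the limit.
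\end{proof}

\begin{proof}[Proof of Theorem \ref{t:ham}]
(i) By Lemma \ref{l:sbc}, the error is
\[
A^Y(L)u_{T+h}+\{A^Y(L)w'X_{T+h}-\chi_T\}+o_p(1).
\]
The first term is a centered normal variable independent of the second. Shifting a centered normal variable cannot reduce its truncated second moment. The risk is therefore at least $\sigma^2\|A^Y\psi\|^2$, with equality for $\chi_T=A^Y(L)w'X_{T+h}$.

For $p=1$ we have $A^Y=1-z^h$, so the two ratios are $2=H(h,1)$ and $1$. Let $p\ge2$. The spectral density of $g_t$ is continuous and positive at zero, so Lemma \ref{l:schur} applies. With $\beta_0=-1$ and $\beta_p=0$, equations \eqref{eq:ham} and \eqref{eq:branch} give
\begin{equation}\label{eq:norm}
\|A^Y\|^2=1+\sum_{j=1}^p(\beta_j-\beta_{j-1})^2\le1+\sum_{j=1}^p\bar\alpha_j^2=H(h,p).
\end{equation}
Since $\bar\beta_j\le\bar\alpha_j$, we also have $\|A^Y/(1-z)\|^2/h=1+h^{-1}\sum_{j=1}^{p-1}\beta_j^2\le H(h,p)$.

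For sharpness, fix $\delta>0$. The autocovariances of the arc measure up to lag $h+p$ form a positive definite Toeplitz matrix. By the Yule--Walker equations, a causal stationary Gaussian autoregression has the same autocovariances up to that lag. Let $\Delta X_{1,t}$ be $M$ times this autoregression, started at zero. Let the other donors be independent random walks, and put $Y_t=X_{1,t}+\eta_t$.

The vector $\beta$ is a continuous, scale-invariant function of these autocovariances. As $M\to\infty$, the treated unit's $\beta$ therefore tends to that of the arc measure. Now let $\delta\to0$. The limiting signs in Lemma \ref{l:schur} alternate, so $\|A^Y\|^2$ approaches the upper bound in \eqref{eq:norm}.

(ii) Let $\zeta_t=\zeta_{t-1}/2+e_{1,t}$, $\Delta X_{1,t}=2M\zeta_t$ and $\Delta X_{2,t}=2Me_{2,t}$. Let the other donors be independent random walks, and put $Y_t=(X_{1,t}+X_{2,t})/2+\eta_t$. Since $p\ge2$, each donor's population cycle at $T+h$ is its true $h$-step forecast error. It depends only on innovations dated after $T$.

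For any constant weights, the error is thus, up to $o_p(1)$, the sum of
\[
M\Big\{(1-2^{-h})\zeta_T-\sum_{j=1}^{p-1}\beta_j(\zeta_{T-j+1}+e_{2,T-j+1})\Big\}
\]
and an independent centered normal variable. The limiting variance of the expression in braces has the form $V(\beta)+\sum_j\beta_j^2$. Here $V\ge0$ is continuous, does not depend on $M$, and has $V(0)>0$. This variance is therefore at least some $d>0$ for all $\beta$. The risk is at least $M^2d$, while $\sigma=1$. Let $M\to\infty$.
\end{proof}

\begin{proof}[Proof of Lemma \ref{l:fixed}]
Let $B=A/(1-z)$. Then $c_t=(c_t^Y,c_t^{X\prime})'=C(L)e_t$, where $C=B\Psi$ has square-summable coefficients. Extending the innovations to $t\le0$ gives a stationary ergodic process $\bar c_t$ with $\E\|c_t-\bar c_t\|^2\to0$. Hence $T^{-1}\sum_{t\le T}c_tc_t'$ converges in probability to $\Gamma=\sum_lC_lC_l'$.

The donor block of $\Gamma$ is positive definite. Indeed, for $v\neq0$ the series $(0,v')\Psi$ is nonzero, and so is its product with $B$. Thus $\hat w$ converges in probability to the minimizer $w^\circ$ of $(1,-v')\Gamma(1,-v')'$.

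It follows that \eqref{eq:dc} holds with $\tau_T=\alpha(L)Y_T$ and $\chi_T=w^{\circ\prime}c^X_{T+h}$. The error is $(1,-w^{\circ\prime})c_{T+h}+o_p(1)$, so the risk is the minimum of the quadratic form. Its value at $v=w$ is $\lim_t\Var(A(L)u_t)=\sigma^2\|A\psi\|^2$. If the gap is independent of the donors, then $w^\circ=w$.
\end{proof}

We use the Efron--Stein inequality in the following form \citep[see][Section 3.1]{efron,blm}. Let $F$ be a bounded function of independent random elements $\xi^1,\dots,\xi^J$, and let $F_j$ be any bounded function of all of them except $\xi^j$. Then
\begin{equation}\label{eq:es}
\E|F-\E F|^2\le\sum_{j=1}^J\E|F-F_j|^2 .
\end{equation}
The complex case follows by adding the real and imaginary parts.

\begin{proof}[Proof of Theorem \ref{t:main}]
(i) Fix $0<k<K(\G,b)$. We show that the loss $\Lambda$ is at least $k$.

\emph{Reduction to finitely many types.} Give $\A_h$ the topology of coefficientwise convergence. For $\psi\in\G$ and $n\ge h$, the set
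\[
\mathcal C(\psi,n)=\{A\in\A_h:\|A\psi\|_n^2\le kb(\psi)\}
\]
is closed. Fix $\psi^0\in\G$. The set $\mathcal C^0=\bigcap_n\mathcal C(\psi^0,n)$ is compact, because on it each coefficient of $A\psi^0$, and hence each coefficient of $A$, is bounded.

Since $k<K(\G,b)$, the intersection of all the sets $\mathcal C(\psi,n)$ is empty. By compactness, there are an integer $n\ge h$ and types $\psi^1,\dots,\psi^J\in\G$, among them $\psi^0$, such that $\mathcal C^0\cap\bigcap_j\mathcal C(\psi^j,n)$ is empty.

In fact $\bigcap_j\mathcal C(\psi^j,n)$ is itself empty. Suppose it contained $A$. Truncate $A\psi^0$ to its first $n$ coefficients and divide by $\psi^0$. The result has the same first $n$ coefficients as $A$, so it lies in the same intersection. It also lies in $\mathcal C^0$, a contradiction.

\emph{A least favorable mixture.} The functions $f_j(A)=\|A\psi^j\|_n^2/b(\psi^j)$ are convex. The convex set
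\[
\{y\in\mathbb R^J:\text{ for some }A\in\A_h,\ y_j\ge f_j(A)\text{ for all }j\}
\]
is disjoint from $(-\infty,k)^J$. A separating hyperplane gives $\lambda_j\ge0$ with $\sum_j\lambda_j=1$ and
\begin{equation}\label{eq:mix}
\sum_j\lambda_jf_j(A)\ge k\qquad\text{for all }A\in\A_h.
\end{equation}
Discard the indices with $\lambda_j=0$ and put $\sigma_j^2=\lambda_j/b(\psi^j)$. Let $\xi^j_t=\sigma_j\psi^j(L)\eta_t^j$ with independent standard normal innovations, and let $\xi=\sum_j\xi^j$. Gaussian conditional means are linear. For $T+h\ge n$, \eqref{eq:mix} therefore gives
\begin{equation}\label{eq:V}
\Var(\xi_{T+h}\mid\xi_1,\dots,\xi_T)=\min_{A\in\A_h}\sum_j\sigma_j^2\|A\psi^j\|_{T+h}^2\ge k.
\end{equation}

\emph{Panels with a common treated unit.} Let $W=(W^1,\dots,W^N)$ be independent standard Gaussian random walks, independent of the $\xi^j$. Define $P_j$ by
\[
Y_t=W_t^1+\xi_t,\qquad X_t=\Big(W^1_t+\sum_{l\ne j}\xi^l_t,\ W_t^2,\dots,W_t^N\Big)'.
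\]
This is a panel with independent donors, weights $(1,0,\dots,0)'$ and gap $\xi^j$. The treated series does not depend on $j$, so neither does $\tau_T$. The donor term $\chi_{T,j}$ of $P_j$ is a function of $W$ and $(\xi^l)_{l\ne j}$.

\emph{Adding the risks.} Put $U=Y_{T+h}-\tau_T(Y_1,\dots,Y_T)$. For $\nu>0$, let $F=e^{i\nu U}$ and $F_j=e^{i\nu\chi_{T,j}}$. Given $W$ and $\xi_1,\dots,\xi_T$, the variable $U$ is normal with variance at least $k$, by \eqref{eq:V}. Hence $|\E(F\mid W)|\le e^{-\nu^2k/2}$. Applying \eqref{eq:es} conditionally on $W$ and taking expectations gives
\[
1-e^{-\nu^2k}\le\sum_j\E\big|e^{i\nu(U-\chi_{T,j})}-1\big|^2 .
\]
By \eqref{eq:dc}, $U-\chi_{T,j}$ is the estimation error in $P_j$ up to $o_p(1)$. The function $x\mapsto|e^{i\nu x}-1|^2$ is bounded, Lipschitz, and at most $\nu^2\min\{x^2,4/\nu^2\}$. Letting $T\to\infty$ yields $1-e^{-\nu^2k}\le\nu^2\sum_jR_{P_j}(\hat Y)$. Divide by $\nu^2$ and let $\nu\to0$:
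\[
k\le\sum_jR_{P_j}(\hat Y)\le\Lambda\sum_j\sigma_j^2b(\psi^j)=\Lambda .
\]

(ii) For $k>K(\G,b)$, the set $\bigcap_{\psi,n}\mathcal C(\psi,n)$ is nonempty and compact. These sets shrink as $k$ decreases to $K(\G,b)$, so they have a common point $A$, which attains the infimum. Since $\G$ contains the random walk, $\|A/(1-z)\|<\infty$. Lemma \ref{l:fixed} completes the proof.
\end{proof}

\begin{proof}[Proof of Theorem \ref{t:two}]
We have $A_\theta/(1-z)=1+\dots+z^{h-1}+\theta z^h/(1-\theta z)$. Therefore
\[
r_0(\theta):=\|A_\theta\|^2=\frac2{1+\theta},\qquad
r_1(\theta):=\Big\|\frac{A_\theta}{1-z}\Big\|^2=h+\frac{\theta^2}{1-\theta^2},
\]
and Lemma \ref{l:fixed} gives the losses of $A_\theta$.

Let $A\in\A_h$ and $B=A/(1-z)$, with $\|B\|<\infty$. The first $h$ coefficients of $B$ equal one. On the unit circle, $|1-\theta z|^2=\theta|1-z|^2+(1-\theta)^2$. By Parseval's identity,
\[
\theta\|A\|^2+(1-\theta)^2\|B\|^2=\|(1-\theta z)B\|^2\ge1+(h-1)(1-\theta)^2 .
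\]
Equality holds for $A_\theta$, because
\begin{equation}\label{eq:ewma}
(1-\theta z)A_\theta=\theta(1-z)+(1-\theta)(1-z^h)
\end{equation}
makes $(1-\theta z)B$ a polynomial of degree less than $h$. Thus no $A\in\A_h$ has both $\|A\|^2<r_0(\theta)$ and $\|B\|^2<r_1(\theta)$.

Apply Theorem \ref{t:main} to the two types with benchmarks $r_0(\theta)$ and $r_1(\theta)$. For each $\theta\in(0,1)$, it shows that
\begin{equation}\label{eq:either}
\Lambda_{\rm wn}\ge r_0(\theta)\quad\text{or}\quad\Lambda_{\rm rw}\ge r_1(\theta)/h.
\end{equation}
If $\Lambda_{\rm wn}\le r_0(\theta)$, the first alternative fails at every $\theta'<\theta$. Letting $\theta'\uparrow\theta$ in the second proves the first claim. At $\theta=\sqrt h/(1+\sqrt h)$, both right-hand sides in \eqref{eq:either} equal $1+1/(1+2\sqrt h)$.
\end{proof}

\begin{proof}[Proof of Theorem \ref{t:stat}]
Integrals without limits are averages over the unit circle. Fix $\omega$ and abbreviate $\kappa=\kappa(\omega)$ and $\rho=\rho(\omega)$. Put $q(z)=|1-z|^2$, $q_0=q(e^{i\omega})$ and $f_*=\min\{1,q/q_0\}$. Then
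\begin{equation}\label{eq:ints}
\int\frac{f_*}{q}=\frac1\pi\Big(\frac{\omega}{q_0}+\frac12\cot\frac\omega2\Big)=\rho,\qquad
-\int\log f_*=\frac1\pi\int_0^\omega\log\frac{q_0}{q(e^{ix})}\,dx=\log\kappa .
\end{equation}
The last equality is an integration by parts.

(i) By Theorem \ref{t:main}, it suffices to prove the following. If $A\in\A_h$ and $B=A/(1-z)$ satisfy $\|B\|^2\le k\rho h$, and $\|A\psi\|^2\le k\|\psi\|^2$ for all polynomial types, then $k\ge\kappa$.

We first reduce to horizon one. Write $B(z)=\sum_{l=0}^{h-1}z^lB_l(z^h)$, and note that each $B_l(0)=1$. Put $\bar B=h^{-1}\sum_lB_l$ and $\bar A=(1-z)\bar B$. By convexity, $\|\bar B\|^2\le\|B\|^2/h\le k\rho$.

For a polynomial type $\varphi$, take $\psi(z)=(1+\dots+z^{h-1})\varphi(z^h)$. Then $\|\psi\|^2=h\|\varphi\|^2$ and $A\psi=(1-z^h)\varphi(z^h)B(z)$. Consequently
\[
h\|\bar A\varphi\|^2\le\sum_l\|(1-z)\varphi B_l\|^2=\|A\psi\|^2\le kh\|\varphi\|^2 .
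\]
The inequality $\|\bar A\varphi\|^2\le k\|\varphi\|^2$ extends to all real polynomials by scaling and shifting. It extends to complex polynomials because $\bar A$ has real coefficients. Taking $\varphi=n^{-1/2}\sum_{l<n}e^{-ilx}z^l$ shows that every Fej\'er mean of $|\bar A|^2$ is at most $k$. These means converge in $L^1$, so $|\bar A|^2\le k$ almost everywhere.

Thus $f=|\bar A|^2/k$ satisfies $f\le1$ and $\int f/q\le\rho$. Almost everywhere,
\[
\log f-\log f_*\le\frac{f-f_*}{f_*}\le q_0\,\frac{f-f_*}{q}.
\]
The second inequality is an equality where $q\le q_0$. Elsewhere it holds because $f\le f_*=1$ and $q_0/q<1$. Integrating and using \eqref{eq:ints} gives $\int\log f\le-\log\kappa$. On the other hand, Jensen's inequality for the Hardy space $H^2$ \citep[Chapter 2]{duren} gives $\int\log|\bar A|^2\ge\log|\bar A(0)|^2=0$. Hence $k\ge\kappa$, which proves the displayed bound. The two remaining claims of part (i) are proved after part (ii).

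(ii) The function $\kappa f_*/q=\kappa\min\{1/q,1/q_0\}$ is symmetric, bounded, and bounded away from zero. Let $B$ be the outer function with this squared modulus and $B(0)>0$ \citep[Chapter 2]{duren}. It has real coefficients. Since $\int\log q=0$, \eqref{eq:ints} gives $B(0)^2=\exp\int\log(\kappa f_*/q)=1$. Therefore $A=(1-z)B$ belongs to $\A_1$, with $|A|^2=\kappa f_*\le\kappa$ and $\|B\|^2=\kappa\rho$. Lemma \ref{l:fixed} gives $\Lambda_{\rm co}\le\kappa$ and $\Lambda_{\rm rw}=\kappa\rho$.

We return to part (i). For $\omega<\pi$ this $B$ is not constant, so $\kappa\rho=\|B\|^2>1$. Thus $\Lambda_{\rm rw}\le1$ forces $\Lambda_{\rm co}\ge\kappa(\omega)$ for all $\omega<\pi$, and $\kappa(\pi)=\exp\int\log(4/q)=4$. Similarly, $\kappa(\omega)>1$ shows that $\Lambda_{\rm co}\le1$ forces $\Lambda_{\rm rw}\ge\rho(\omega)$, which diverges as $\omega\to0$.

(iii) On the unit circle, $|1-z^h|\le h|1-z|$ and $|1-z|/|1-\theta z|\le2/(1+\theta)$. By \eqref{eq:ewma},
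\begin{equation}\label{eq:sup}
|A_\theta|\le\frac{2\{\theta+h(1-\theta)\}}{1+\theta}.
\end{equation}
At $\theta=2h/(2h+1)$ the right-hand side is $6h/(4h+1)<3/2$, and $r_1(\theta)/h=1+4h/(4h+1)<2$. Apply Lemma \ref{l:fixed}.
\end{proof}

\begin{proof}[Proof of Proposition \ref{p:ar2}]
For $0<r<1$, let $\psi^x(z)=\{(1-re^{ix}z)(1-re^{-ix}z)\}^{-1}$. Its coefficient of $z^l$ is at most $l+1$ in absolute value, so $b(\psi^x)\le h^3$. Let $A\in\A_h$. If $\|A\|=\infty$, then $\|A\psi^x\|=\infty$, since $A$ is a polynomial multiple of $A\psi^x$. Otherwise, use $|\psi^x(z)|^2\ge\frac14|1-re^{ix}z|^{-2}$ on the unit circle to obtain
\[
\frac1{2\pi}\int_0^{2\pi}\|A\psi^x\|^2dx\ge\frac{\|A\|^2}{4(1-r^2)}\ge\frac1{4(1-r^2)}.
\]
Hence $K(\G,b)\ge\{4h^3(1-r^2)\}^{-1}$. Let $r\to1$ and apply Theorem \ref{t:main}.
\end{proof}

\begin{proof}[Proof of Proposition \ref{p:escape}]
Apply the argument of Lemma \ref{l:fixed} to the cycles from both filters jointly. Both weight estimates converge to $w$. The criterion defining $\hat a$, divided by $T$, then converges in probability, uniformly on $[0,1]$, to
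\[
\sigma^2\|\{aA_\theta+(1-a)A_0\}\psi\|^2 .
\]
This quadratic is strictly convex because $(A_\theta-A_0)\psi\ne0$. So $\hat a$ converges to its minimizer on $[0,1]$, and the risk is its minimum there. For a random-walk gap the minimum is $\sigma^2h$: this is the value at $a=0$, and $\|A/(1-z)\|^2\ge h$ for every $A\in\A_h$. For a stationary gap, take $a=1$ and use \eqref{eq:sup}.
\end{proof}

\end{document}
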